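# Weight Universality of $k$-Means and Average-Linkage

Claude

*Autonomous unpublished manuscript*

## Abstract

Ackerman, Ben-David, Brânzei and Loker classify clustering algorithms by whether reweighting the data can change their output. We ask which outputs reweighting can produce, and what weights it takes.

For $k$-median and $k$-medoids, making a few points heavy always suffices. In contrast, we show that $k$-means and average-linkage are *universal*, already in the Euclidean plane: the weights that yield one prescribed clustering can encode any system of strict polynomial inequalities. Deciding whether such weights exist is $\exists\mathbb R$-hard, and the number of duplicates needed can be doubly exponential. For average-linkage the dimension is optimal. When the target is a whole dendrogram, we determine the weights exactly and show that it is undecidable whether duplicating points can make the target a valid output.

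## 1 Introduction

How often an element occurs in a data set is frequently an accident of collection. One species is sequenced a hundred times and its neighbour once. Ackerman et al. [1] model this by giving each element a weight. They define the *range* of an algorithm on a data set as the set of outputs obtained over all weights, and they classify algorithms by when the range has more than one member.

A user who learns that her algorithm responds to weights has an obvious next question. She has a particular clustering in mind, perhaps one reported by another study. Could different frequencies alone have produced it? *Which outputs belong to the range, and what weights are needed to reach them?*

The proofs in [1] alter an output by making a few points very heavy, and one might expect such weights to reach the whole range. This is true for $k$-median and $k$-medoids. We show that it fails badly for $k$-means and average-linkage.

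- In the plane, the set of weights yielding a given clustering can have any bounded set defined by strict integer polynomial inequalities as a retract. Membership in the range is $\exists\mathbb R$-hard, however ties are broken (Theorems 1 and 2).
- A clustering of $N$ planar points may be reachable only with $2^{2^{\Omega(\sqrt N)}}$ duplicates. To force an average-linkage dendrogram, the worst case is $2^{2^{\Theta(N)}}$ (Theorem 4). On the line, average-linkage needs only weights of polynomial bit length (Proposition 2).
- No algorithm decides whether duplicating points can make a given dendrogram a valid output of average-linkage (Theorem 5).

This division cuts across that of [1]. There, $k$-means and $k$-medoids fall in the same category, and average-linkage is less responsive than either.

### 1.1 Related Work

Invariance under duplication goes back to Fisher and Van Ness [9], and the range was introduced in [1]. We know of no earlier study of membership in the range of $k$-means or average-linkage.

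The closest results vary other parts of the input. Davidson and Sullivant [8] vary the distances given to average-linkage, and there the inputs that yield a sequence of merges form a polyhedral cone. Sharma [16] shows that it is NP-hard to choose the exponent of power-mean linkage so as to obtain a prescribed root split. Bonnet et al. [6] prove hardness of recognizing Voronoi partitions of graphs, which is the discrete problem behind the range of $k$-median. Biggio et al. [5] attack single-linkage by inserting new points. Majumdar [11] studies $\exists\mathbb R$-hardness of clustering polynomial densities, where the polynomials are themselves the input.

Our notion of universality is modelled on Mnëv's theorem [14, 17], and our normal forms follow the usual practice of that literature. Obtaining doubly exponential bounds by repeated squaring is as in Goodman, Pollack and Sturmfels [10]. Representing variables by tiny displacements passed along one-sided constraints is familiar from packing problems [2]. Summing constraints so that first-order terms cancel is an idea from rigidity theory [7].

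## 2 Preliminaries

A *weight function* on a finite data set $(X,d)$ is a vector $w\in\mathbb R_{>0}^X$. We write $w(P)=\sum_{x\in P}w(x)$. As in [1], integer weights represent duplicates.

The *$k$-means* objective selects a partition of a Euclidean data set into $k$ clusters that minimizes $\sum_x w(x)|x-c(x)|^2$, where $c(x)$ is the weighted centroid of the cluster of $x$. *Average-linkage* starts from singletons and repeatedly merges two clusters that minimize
$$\ell(P,Q)=\frac{\sum_{x\in P,\,y\in Q}w(x)w(y)d(x,y)}{w(P)w(Q)}.$$
It yields a dendrogram, or a $k$-clustering if it is stopped when $k$ clusters remain.

A *target* $T$ is a prescribed output. We say that $w$ *allows* $T$ if $T$ is the output under some resolution of ties, and *forces* $T$ if it is the output under every resolution. Denote the sets of such weights by $W^+(T)\supseteq W^-(T)$.

The class $\exists\mathbb R$ consists of the problems that reduce in polynomial time to solving polynomial equations and inequalities over the reals. It contains NP. It is $\exists\mathbb R$-hard to decide whether a system of strict quadratic inequalities has a solution in $(0,1)^n$, since realizability of uniform order types is a special case [13, 14, 17].

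Call $S'$ a *lift* of $S$ if there is a homotopy equivalence $S'\to S$ with a continuous section. We use two standard consequences of partitions of unity.

- **(F1)** An open set $S'\subseteq\mathbb R^{n+1}$ whose fibres over $\mathbb R^n$ are intervals is a lift of its projection. Indeed, locally constant sections can be averaged, and each fibre can then be contracted linearly.
- **(F2)** If a condition on $(x,\varepsilon)$ holds for all sufficiently small $\varepsilon>0$, locally uniformly in $x$, then it holds for some continuous positive function $\varepsilon(x)$.

All choices of small parameters below come from finitely many strict inequalities and locally uniform estimates, so (F2) applies to them.

## 3 Basic Categories

### 3.1 Weight Tame Algorithms

**Definition 1 (Weight Tame).** An algorithm is *weight-tame* on a class of rational data sets if every target allowed by some weights is allowed by integer weights whose bit length is polynomial in the input size.

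The weight-robust algorithms of [1] are trivially tame.

### 3.2 Weight Universal Algorithms

**Definition 2 (Encoding).** A data set with a target $T$ *encodes* a set $S$ if there are continuous maps $\pi:W^+(T)\to S$ and $\sigma:S\to W^-(T)$ with $\pi\circ\sigma=\mathrm{id}$.

Under any tie-breaking rule, $T$ is then in the range if and only if $S\neq\emptyset$. Moreover, a copy of $S$ is a retract of the set of weights that yield $T$. So that set has at least as many components as $S$, and Betti numbers at least as large. Encoding a lift of $S$ also encodes $S$.

**Definition 3 (Weight Universal).** An algorithm is *weight-universal* on a class of data sets if, given integer polynomials $f_1,\dots,f_m$, one can construct in polynomial time a data set in the class and a target that encode
$$S=\{x\in(0,1)^n: f_1(x)>0,\dots,f_m(x)>0\}.$$
Polynomials are given as sums of monomials, with coefficients in binary and exponents in unary.

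Universality makes membership in the range $\exists\mathbb R$-hard. Table 1 summarizes our classification. Section 6 shows that the universal entries are not tame.

| | Partitional | Hierarchical |
|---|---|---|
| **Weight tame** | $k$-median, $k$-medoids, min-diameter, $k$-center | Single-linkage, complete-linkage, average-linkage on the line |
| **Weight universal** | $k$-means in the plane | Average-linkage in the plane ($k$-clusterings) and in Euclidean space (dendrograms) |

*Table 1: Algorithms classified by the weights needed to reach their range.*

### 3.3 Normal Forms

A *literal* is $x$, $1-x$ or $1$, where $x$ is a variable. A *product system* has variables in $(0,1)$ and inequalities $s_1s_2<s_3s_4$ between literals.

**Lemma 1.** *For $S$ as in Definition 3, one can construct in polynomial time a product system whose solution set is a lift of $S$.*

*Proof.* Write each $f_i>0$ as $g<h$, where $g$ and $h$ are nonzero and have nonnegative coefficients. Expand the coefficients in binary and divide by a large power of two. Each side becomes a sum of products of variables and factors $\frac12$, and is less than $1$ on the cube.

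Repeatedly replace an occurrence of a subformula $\varphi$ of the form $\frac12$, $xy$ or $x+y$ by a new variable $z$. Add the inequality $\varphi<z$ if the occurrence is on the smaller side, and $z<\varphi$ otherwise. On solutions the larger side never increases, so both sides stay below $1$, and hence $\varphi<1$. By monotonicity, the admissible $z\in(0,1)$ form an interval, which is nonempty exactly on the old solution set. So (F1) applies.

At the end, each $g<h$ compares two variables. Rewrite $\frac12<z$ as $1-z<z$, and $z<\frac12$ as $z<1-z$. Using a new variable $t$ each time, replace
$$x+y<z\ \text{ by }\ x<tz,\ \ y<(1-t)z,\qquad\quad z<x+y\ \text{ by }\ tz<x,\ \ (1-t)z<y.$$
The new pair implies the old inequality, and conversely $t=x/(x+y)$ is admissible. So (F1) applies again. ∎

A *cone system* has positive variables, strict homogeneous linear inequalities, and inequalities $z_1z_2<z_3z_4$ on pairwise disjoint quadruples of distinct variables.

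**Lemma 2.** *Every product system has a lift defined by a cone system with linearly many variables and inequalities, and with coefficients in $\{0,\pm1\}$.*

*Proof.* Take a variable $e$ and, for each $x$, a variable $y_x<e$. The map to the product system is $x=y_x/e$. For the literals $x$, $1-x$ and $1$, let $\hat s$ be $y_x$, $e-y_x$ and $e$ respectively. Replace $s_1s_2<s_3s_4$ by
$$\hat s_1<z_1,\quad \hat s_2<z_2,\quad z_3<\hat s_3,\quad z_4<\hat s_4,\quad z_1z_2<z_3z_4.$$
Introduce the new variables one at a time and apply (F1). ∎

## 4 Partitional Methods

### 4.1 $k$-Median and $k$-Medoids

These objectives choose a set $Z\subset X$ of $k$ centers to minimize $\sum_xw(x)d(x,Z)^p$, with $p=1$ or $2$. Each point is assigned to a nearest center. The heavy-point argument of [1] reaches their entire range.

**Proposition 1.** *$k$-median and $k$-medoids are weight-tame.*

*Proof.* Let $T$ be induced by $Z$. Give the points of $Z$ an integer weight greater than $|X|(d_{\max}/d_{\min})^p$, and give all other points weight $1$. Then $Z$ is the unique optimal set of centers. ∎

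### 4.2 $k$-Means

Start from the cone system of Lemma 2. Replace each $z_1z_2<z_3z_4$, using two new positive variables, by
$$z_1+z_2<z_5,\qquad z_6<z_3+z_4,\qquad z_5^2+z_3^2+z_4^2<z_6^2+z_1^2+z_2^2.$$
By (F1), the new solution set $K_0$ is a lift of the old one. Call its variables $y_1,\dots,y_{n-1}$. Add one more positive variable $y_n$, and add $y_n^2$ to the smaller side of every quadratic inequality. This gives a lift $K$ of $K_0$, defined by inequalities of the forms
$$\sum_{j<n}\alpha_jy_j<0,\qquad \sum_{j\le n}\beta_jy_j^2<0,\qquad \alpha_j,\beta_j\in\{0,\pm1\},\quad \beta_n=1.$$

We build a grid of small clusters whose centroids can move slightly. Columns carry upper and lower estimates of the variables, and rows test inequalities. The variable $y_n$ will absorb the error terms.

**Sites.** The *tracks* are the vertical lines with abscissa $10i$, for $1\le i\le 2n$ (columns), and the horizontal lines with ordinate $10r$, for $1\le r\le R$ (rows). There are two kinds of sites.

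- A *hub* lies at $(10i,\,10r+\gamma_{ir}\nu)$, where $\nu=1/50$. It belongs to both column $i$ and row $r$.
- A *link* lies on a single track. Column $i$ has links at $(10i,10r+5)$ for $0\le r\le R$.

The rows come in four groups, in the following order. All unspecified $\gamma_{ir}$ are $0$.

1. For $j=1,\dots,n$, a row with $\gamma=1$ in columns $2j-1$ and $2j$.
2. For each linear inequality, a row with $\gamma=-1$ in column $2j-1$ whenever $\alpha_j=1$, and in column $2j$ whenever $\alpha_j=-1$.
3. For each quadratic inequality, a *quadratic row*.
4. For $j=1,\dots,n$, a row with $\gamma=-1$ in column $2j$.

Rows outside group 3 are *linear*. A linear row has links at abscissas $10i\pm2$ for all $i$, and at $10i+5$ for $i<2n$. For a quadratic row, choose $h_i\in\{\frac12,1\}$ with $1/h_{2j-1}-1/h_{2j}=\beta_j$. Its links are at $10i\pm2h_i$ for all $i$, and at $20n+5$.

Number the sites of each track consecutively from $0$, starting at the left or the bottom. Both ends of every track are even. Hubs are odd in columns and in linear rows. In a quadratic row, the hub of column $i$ has the parity of $i$.

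**Points and target.** Let $k$ be the number of sites, and let $\rho=10^{-5}/k$. Each site has a *core* of data points.

- The core of a hub consists of its four translates by $(\pm\rho,\pm\rho)$.
- The core of the first or last link of a row is the site itself.
- The core of any other link consists of the two points of its track at distance $\rho$ from it.

Between every two consecutive sites of a track, place a data point on the track, equidistant from the two. This is a *probe*. The odd site is its *owner* and the even site is its *rival*. The target $T$ has one cluster per site, consisting of its core and the probes it owns.

Distinct sites are at least $1$ apart. Each probe is strictly closer to its two sites than to any other. Indeed, a row probe is within $4$ of its sites and at least $5$ from every site not belonging to its row. For a column probe the corresponding numbers are $2.51$ and $2.69$.

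Given weights, the *displacement* $(a,b)$ of a site is the centroid of its cluster minus the site. The *margin* of a probe is its distance to its rival's centroid minus its distance to its owner's centroid. Let $b_{ir}$ be the vertical displacement of the hub in column $i$ and row $r$, and put
$$U_{jr}=-b_{2j-1,r},\qquad L_{jr}=b_{2j,r},\qquad B_r=\sum_i b_{ir}^2.$$

**Lemma 3.** *If all margins are positive, then the numbers $y_j=L_{jj}$ satisfy $(y_1,\dots,y_{n-1})\in K_0$.*

*Proof.* The centroid of a link lies on its track and does not pass an adjacent probe. The ends of a row have displacement zero. Column links own no probes, so they are displaced by less than $\rho$.

**Columns.** A hub with displacement $(a,b)$ has a column probe, at some distance $h\le2.51$, on the side opposite to the sign of $b$. Its margin gives $a^2+(h+|b|)^2<(h+\rho)^2$. Hence $a^2+b^2<6\rho$, and so $|a|,|b|<1/100$.

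Suppose the link of column $i$ between rows $r$ and $r+1$ is displaced upward by $s$. Its two probes, at distances $h$ and $h'$, give $h-b_{ir}<h+s$ and $h'+b_{i,r+1}<h'-s$. Thus $b_{i,r+1}<b_{ir}$. That is,
$$U_{jr}\text{ increases with }r,\qquad L_{jr}\text{ decreases with }r.\tag{1}$$

**Rows.** Fix a row. For each of its sites, let $E$ be the total distance from the centroid to the adjacent probes of the row, minus the total distance from the site to them. Links have $E=0$. Summing the margins along the row gives
$$\sum\text{margins}=\sum_{\text{even hubs}}E-\sum_{\text{odd hubs}}E.\tag{2}$$

**Linear rows.** Consider a hub at height $v=\gamma\nu$ above its row. Its row probes have horizontal offsets $\pm\kappa$, where $\kappa=1-v^2/4$. Let $\varphi(t)=2\sqrt{\kappa^2+t^2}$. For fixed $b$, the total distance to these probes is least at $a=0$. Since $\varphi''\ge1$ on $[-0.03,0.03]$,
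$$E\ge\varphi(v+b)-\varphi(v)\ge\mu\gamma b+\tfrac12b^2,\qquad\text{where }\ \mu=\frac{2\nu}{1+\nu^2/4}<\frac1{25}.$$
All hubs of the row are odd, so (2) yields
$$\mu\sum_i\gamma_{ir}b_{ir}+\tfrac12B_r<0.\tag{3}$$

**Quadratic rows.** Let $a_t$ be the horizontal displacement of site $t$, and put $\xi_t=(-1)^ta_t$. If distances were measured horizontally, the probe between sites $t-1$ and $t$ would have margin $\xi_t-\xi_{t-1}$. The true margin exceeds this by at most $b^2/(2\cdot0.49)\le2b^2$, where $b$ is the rival's vertical displacement. Since $\xi$ vanishes at both ends, summing from each end gives $|a_t|\le4B_r$. For a hub we also have $|a|<1/100$, so $a^2\le B_r$.

For $t>0$,
$$\frac{b^2}{2t}-\frac{b^4}{8t^3}\le\sqrt{t^2+b^2}-t\le\frac{b^2}{2t}.$$
Adding the cases $t=h_i\pm a$ shows that the hub of column $i$ satisfies
$$|E-b^2/h_i|\le9b^2\max(a^2,b^2)\le9b^2B_r.$$
Therefore (2) yields
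$$\sum_j\left(\frac{U_{jr}^2}{h_{2j-1}}-\frac{L_{jr}^2}{h_{2j}}\right)<9B_r^2.\tag{4}$$

**Decoding.** By (3), group 1 gives $L_{jj}<U_{jj}$, and the $j$th row $r$ of group 4 gives $L_{jr}>0$. So by (1), every row $r$ of groups 2 and 3 satisfies
$$0<L_{jr}<y_j<U_{jr}\quad\text{for all }j.$$
For group 2, inequality (3) now gives $\sum_j\alpha_jy_j<0$.

In the last row, (3) gives $B_R<2\mu L_{nR}<2\mu y_n$. So for a quadratic row $r$,
$$B_r\le2\sum_jU_{jr}^2\le2B_R<\tfrac4{25}y_n.$$
Then (4) gives $\sum_{j\le n}\beta_jy_j^2<9B_r^2<y_n^2$, that is, $\sum_{j<n}\beta_jy_j^2<0$. ∎

**Lemma 4.** *For each $y\in K$ there are weights, depending continuously on $y$, that force $T$ and for which $(L_{jj})_j$ is a positive multiple of $y$.*

*Proof.* We first choose displacements that make all margins positive. For small $\theta>0$ and $0\le r\le R+1$, put
$$\bar b_{2j,r}=y_j-\theta(r-j),\qquad \bar b_{2j-1,r}=-y_j-\theta r.$$
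Every linear row then has $\sum_i\gamma_{ir}\bar b_{ir}<0$. In every quadratic row, the left side of (4), evaluated at $\bar b$, is negative.

For small $\varepsilon>0$, give each hub the vertical displacement $\varepsilon\bar b_{ir}$. Give the column link at $(10i,10r+5)$ the vertical displacement $-\varepsilon(\bar b_{ir}+\bar b_{i,r+1})/2$. If the horizontal displacements are $O(\varepsilon)$, every column margin equals $\varepsilon\theta/2+O(\varepsilon^2)$, which is positive.

Fix a row. Let $q=1$ if it is linear and $q=2$ if it is quadratic. With horizontal displacements zero, its margins $g_t$ are $O(\varepsilon^q)$. By (2), their mean is $\bar g=c\varepsilon^q+O(\varepsilon^{q+1})$ with $c>0$. Define $\xi_0=0$ and $\xi_t-\xi_{t-1}=\bar g-g_t$. Then $\xi_t=O(\varepsilon^q)$, and $\xi$ vanishes at the last site.

Give site $t$ the horizontal displacement $(-1)^t\xi_t/\lambda_t$. Here $\lambda_t=\kappa/\sqrt{\kappa^2+v^2}$ for a hub off its row, and $\lambda_t=1$ otherwise. The horizontal derivative of the distance to an adjacent probe is $\pm\lambda_t+O(\varepsilon)$. So each margin becomes
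$$g_t+\xi_t-\xi_{t-1}+O(\varepsilon^{q+1})=\bar g+O(\varepsilon^{q+1})>0.$$

For small $\varepsilon$, each displaced site lies in the relative interior of the convex hull of its core. Give each probe a small weight $\eta$ and each core total weight $1$. Distribute the core's weight, as a product distribution in the case of a hub, so that the centroid of the whole cluster is the displaced site. This is possible because the required centroid of the core is within $O(\eta)$ of that point. Singleton cores own no probes and are not displaced.

The cost of $T$ is at most $2k\rho^2+O(\eta)<0.1$. Consider any optimal clustering. It has a centroid within $0.4$ of every site, since otherwise that site's core would cost more than $0.1$. These $k$ discs are disjoint, so each contains exactly one centroid. An optimal clustering assigns each point to a nearest centroid, so each cluster contains one whole core and no other core points. Its centroid is therefore within $O(\eta)$ of the displaced site. For small $\eta$, every probe is strictly nearest to its owner's centroid, so the clustering is $T$.

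Continuity follows by applying (F2) to $\theta$, $\varepsilon$ and $\eta$ in turn. ∎

**Theorem 1.** *$k$-means is weight-universal in the plane.*

*Proof.* Let $w$ allow $T$. Consider a probe $p$ whose owner and rival have clusters of weights $M,M'$ and centroids $c,c'$. The probe is an extreme point of its cluster, so $p\ne c$. Moving it to the rival changes the cost by
$$w(p)\left(\frac{M'}{M'+w(p)}|p-c'|^2-\frac{M}{M-w(p)}|p-c|^2\right).$$
This is negative unless the margin of $p$ is positive. So Lemma 3 applies.

Compose the map of Lemma 3 with the map $x=y_x/e$ to the product system, and call the result $\pi$. The second map is invariant under scaling. So a section into $K$, followed by Lemma 4, is a continuous right inverse of $\pi$. Lemma 1 completes the proof. ∎

## 5 Hierarchical Algorithms

### 5.1 Average-Linkage on the Line

**Proposition 2.** *On the line, average-linkage is weight-tame, both for $k$-clusterings and for dendrograms.*

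*Proof.* If $P$ lies entirely to the left of $Q$, then $\ell(P,Q)=m_Q-m_P$, where $m$ denotes the weighted mean. By induction, all clusters are intervals of $X$ and only adjacent ones merge.

Fix a run that produces $T$, and treat the means of its non-singleton clusters as unknowns. For each merge of $P$ with $Q$, require
$$m_P<m_{P\cup Q}<m_Q,\qquad m_Q-m_P\le m_{Q'}-m_{P'}$$
for all adjacent pairs $P',Q'$ present at that step. This linear system is feasible, so it has a rational solution of polynomial size.

Give each final cluster weight $1$. Recursively divide the weight of $P\cup Q$ between $P$ and $Q$ in the ratio that gives the prescribed mean. The run is valid for these weights, and clearing denominators preserves polynomial size. ∎

### 5.2 Average-Linkage in the Plane

**Theorem 2.** *Average-linkage stopped at $k$ clusters is weight-universal in the plane. Deciding whether some weights allow a given $k$-clustering is $\exists\mathbb R$-complete.*

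The problem is in $\exists\mathbb R$ because one can guess the weights, the distances and the sequence of merges. Universality follows from Lemma 1 and the two lemmas below.

Take a product system with at least one inequality. Replace each $s_1s_2<s_3s_4$, using a new variable $t$, by
$$s_1(1-t)<ts_3,\qquad s_2t<(1-t)s_4.$$
These say that $s_1/s_3<t/(1-t)<s_4/s_2$, so (F1) applies. Each new inequality is a *gate*
$$(1-\alpha)(1-\beta)<\beta\gamma,$$
where $\beta$ is a nonconstant literal, $\alpha$ is a nonconstant literal or $0$, and $\gamma$ is a literal. Let $P$ be the solution set of the gates.

**Cores.** Gate $g$ receives columns $4g-3,\dots,4g$. The first three *carry* $\alpha,\beta,\gamma$, except that constants are not carried. The fourth carries nothing. There are rows $0,\dots,R$. Rows $3,\dots,R$ correspond to the pairs of columns $i<j$ that carry complementary literals, that is, $x$ and $1-x$ in either order. Let $\rho=1/100$.

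For $r\ge1$, the core $(i,r)$ consists of the point $(10i,-14r)$ translated by:

- $(\rho,\pm\rho)$, if $r=1$;
- $\pm(\rho,-\rho)$, if $r\ge3$ and $i$ is the left column of the pair of row $r$;
- $\pm(\rho,\rho)$, if $r\ge3$ and $i$ is the right column of that pair;
- all four vectors $(\pm\rho,\pm\rho)$, otherwise.

For a gate with $\beta$ in column $i$, put $\xi=10i+\rho$. Its cores in row $0$, assigned to columns $i-1$, $i$ and $i+1$, are
$$A=\{\xi-8\}\times\{0,2\rho\},\qquad B=\{\xi\}\times\{-\rho,\rho\},\qquad C=\{\xi+8\}\times\{-2\rho,0\}.$$
If $\alpha=0$, keep only the top point of $A$. If $\gamma=1$, keep only the bottom point of $C$.

**Probes and target.** Place probes:

- at $(10i,-14r-7)$, for every column $i$ and $1\le r<R$;
- at $(10m+5,-14r)$ for $i\le m<j$, when row $r$ corresponds to the pair $i<j$;
- for each two-point core in row $0$, at the center of the point reflection that exchanges it with the row-$1$ core of its column.

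Call core $(i,r)$ *black* if $i+r$ is even, and *white* otherwise. Thus $B$ is black, while $A$ and $C$ are white. Every probe lies between a black core, its owner, and a white core, its rival. Each cluster of $T$ is a core together with the probes it owns, except that in each gate the clusters of $A$ and $B$ are united.

Call cores and probes *pieces*. Cores have diameter below $0.03$. A probe is at distance between $4.9$ and $7.2$ from every point of its two cores. Any other two pieces are more than $7.8$ apart. In particular, every run begins by forming the cores.

**Signals.** For a black core, let $u$ and $v$ be the fractions of its weight on its right points and on its top points. For a white core, use the left and the bottom points. Then $u=1-v$ at the left column of a row's pair, and $u=v$ at the right column. A one-point core $A$ has $v=0$, and a one-point core $C$ has $v=1$.

The distances from a probe $p$ to its owner $O$ take two values, one for the side facing $p$ and one for the far side. The same two values occur for its rival $O'$. Hence $\ell(p,O')-\ell(p,O)$ is a positive multiple of
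$$u_{i,r}-u_{i+1,r}\qquad\text{or}\qquad v_{i,r+1}-v_{i,r},\tag{5}$$
according as $p$ lies between $(i,r)$ and $(i+1,r)$, or between $(i,r)$ and $(i,r+1)$.

In a gate, the distances between $B$ and $A\cup C$ all equal $\sqrt{64+\rho^2}$, with two exceptions. The top of $A$ and the bottom of $B$ are at distance $\sqrt{64+9\rho^2}$, and so are the top of $B$ and the bottom of $C$. Hence $\ell(B,C)-\ell(A,B)$ is a positive multiple of
$$v_Bv_C-(1-v_A)(1-v_B).\tag{6}$$

For a variable $x$, define
$$x^-=\max\big(\{0\}\cup\{v_{i,0}: i\text{ carries }x\}\big),\qquad x^+=\min\big(\{1\}\cup\{1-v_{i,0}: i\text{ carries }1-x\}\big).$$
We may assume that both $x$ and $1-x$ are carried. To arrange this, add $xt<x\cdot1$ and $(1-x)t<(1-x)\cdot1$ to the product system, with $t$ a new variable. Let $\pi(w)$ have coordinates $(x^-+x^+)/2$.

**Lemma 5.** *If $w$ allows $T$, then $\pi(w)\in P$.*

*Proof.* Fix a run that produces $T$. All its merges take place inside clusters of $T$.

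Let $p$ be a probe with owner $O$ and rival $O'$. Once the cores are formed, $O'$ remains a cluster for as long as $p$ is unmerged. This is because any other piece in the target cluster of $O'$ is more than $7.8$ from $O'$, whereas $\ell(p,O')\le7.2$.

So $p$ first merges with a cluster $Q$ that satisfies $\ell(p,Q)\le\ell(p,O')\le7.2$. Every piece of $Q$ other than $O$ is more than $7.8$ from $p$. Thus $O\subseteq Q$ and $\ell(p,O)\le\ell(p,O')$, with strict inequality unless $Q=O$.

It follows that all differences (5) are nonnegative, and that at most one vanishes among the probes of any one owner. In a column that carries a literal, one of the cores $(i,1)$ and $(i,2)$ owns two vertical probes. So $v_{i,0}<v_{i,r}$ for all $r\ge3$. In the row $r$ of a pair $i<j$,
$$1-v_{i,r}=u_{i,r}\ge u_{j,r}=v_{j,r}.$$
Hence $v_{i,0}+v_{j,0}<1$, and so $x^-<x^+$ for every variable. Consequently, the literal carried by column $i$ has value greater than $v_{i,0}$ at $\pi(w)$.

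Now consider a gate, and let $p$ be the probe owned by $B$. The first merge of $A$ has linkage above $7.8$, so $p$ has already merged by then. Thus $A$ merges with $B'=B\cup\{p\}$, and $\ell(A,B')\le\ell(C,B')$. Every point of $A$ is at least as far from $p=(\xi,-7)$ as every point of $C$. Hence $\ell(A,B)\le\ell(C,B)$, so (6) is nonnegative. At $\pi(w)$ we obtain
$$(1-\alpha)(1-\beta)\le(1-v_A)(1-v_B)\le v_Bv_C<\beta\gamma.\qquad∎$$

**Lemma 6.** *There is a continuous map $\sigma:P\to W^-(T)$ with $\pi\circ\sigma=\mathrm{id}$.*

*Proof.* Given a point of $P$, let $\lambda_i$ be the value of the literal carried by column $i$, or $\frac12$ if there is none. For small $\varepsilon>0$, and for every core with at least two points, set
$$v_{i,r}=\lambda_i-\varepsilon(R+1-r).$$
In the row of a pair $i<j$ we have $u_{i,r}=1-v_{i,r}>v_{j,r}=u_{j,r}$. Interpolate $u$ linearly between these two columns, and set $u=\frac12$ on all other four-point cores.

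Realize these values with weights of total $1$ on each core, using product distributions on four-point cores. All quantities (5) and (6) are positive. Moreover $x^\pm=x\pm\varepsilon(R+1)$, so $\pi$ returns the given point.

Give each probe a small weight $\eta$. Absorbing probes then changes the linkages of a core by only $O(\eta)$. While an unmerged probe remains, the only linkages below $7.5$ join such a probe to the cluster of its owner or of its rival. By (5), the owner is strictly closer. So all probes join their owners.

After that, the only linkages below $9$ are $\ell(A,B')$ and $\ell(B',C)$ in gates that have not yet merged. By (6), the former is strictly smaller. Once formed, $A\cup B'$ has linkage above $11$ with $C$. So every run reaches $T$. Continuity follows from (F2). ∎

### 5.3 Dendrograms

Without a bound on the dimension, we can prescribe the whole dendrogram and describe its weights exactly.

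**Lemma 7.** *For every cone system with rational coefficients, there are a rational Euclidean metric and a dendrogram $T$ with the following properties. The points are the variables, together with at most two more points per inequality. A weight function forces $T$ if and only if its values on the variables solve the system. It allows $T$ if and only if they solve the system with $<$ replaced by $\le$.*

*Proof.* Scale the linear coefficients into $[-1,1]$. Build a rooted tree, starting with the variables as leaves.

1. For each $z_1z_2<z_3z_4$, create nodes $P=\{z_1,z_3\}$ and $Q=\{z_2,z_4\}$. Then create a ternary node whose children are $P$, $Q$ and a new leaf.
2. Join everything built so far into one tree, using binary nodes.
3. For each $\sum_j\alpha_jy_j<0$, create a new ternary root. Its children are the old root $P$, a new leaf $Q=\{p\}$, and another new leaf.

Let $d(x,y)=3t$ if the lowest common ancestor of $x$ and $y$ is the $t$th node created. For each inequality in step 1, add $1$ to $d(z_1,z_2)$ and subtract $1$ from $d(z_3,z_4)$. For each inequality in step 3, add $\alpha_j$ to $d(y_j,p)$.

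Suppose that the first $t-1$ nodes have been formed. Linkages inside node $t$ are at most $3t+1$, and all others are at least $3t+2$. So node $t$ is formed next. At a ternary node, the third child has linkage exactly $3t$ with both $P$ and $Q$. Meanwhile $\ell(P,Q)-3t$ has the sign of
$$w(z_1)w(z_2)-w(z_3)w(z_4)\qquad\text{or}\qquad\sum_j\alpha_jw(y_j).$$
Let $T$ merge $P$ with $Q$ first at every ternary node. This gives both equivalences.

Finally, let there be $N$ points and let $D=\max d$. Adding $M=3ND$ to all distances between distinct points changes no comparison. If $\sum_xc_x=0$, then
$$-\sum_{x\ne y}c_xc_y(M+d(x,y))^2\ge\big(M^2-N(2MD+D^2)\big)\sum_xc_x^2\ge0.$$
By Schoenberg's criterion, the new metric is Euclidean. ∎

**Theorem 3.** *Average-linkage with dendrogram targets is weight-universal on Euclidean metrics with polynomially bounded integer distances. Moreover, $W^-(T)$ is homotopy equivalent to the encoded set.*

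*Proof.* Apply Lemmas 1 and 2. Add a new positive variable $\delta$ to the smaller side of every linear inequality. This gives a lift, by (F1). Now apply Lemma 7. The set $W^-(T)$ is the product of the solution set with an open orthant, so it is a lift of $S$.

If $w$ merely allows $T$, then $\delta>0$ still gives $y_x<e$ and $\hat s_1\hat s_2<z_1z_2\le z_3z_4<\hat s_3\hat s_4$. So $x=y_x/e$ maps all of $W^+(T)$ to solutions of the product system. ∎

## 6 Element Duplication

We now return to unweighted data, where the total weight is the number of points after duplication.

**Theorem 4.**

1. *For both $k$-means and average-linkage, there are planar data sets with $N$ points and $O(\log N)$-bit rational coordinates, and a $k$-clustering $T$, with the following property. Some integer weights force $T$, but all integer weights that allow $T$ have total at least $2^{2^{\Omega(\sqrt N)}}$.*
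2. *For average-linkage dendrograms on Euclidean metrics with $O(\log N)$-bit integer distances, the same holds with $2^{2^{\Omega(N)}}$.*
3. *For $\tau$-bit integer distances, every average-linkage target that can be forced is forced by integer weights of bit length $\tau2^{O(N)}$.*

*Proof.* The set $W^-(T)$ is open. Indeed, there are finitely many competing clusterings or runs, and each is excluded by a strict inequality. The set is also invariant under scaling. So if it is nonempty, it contains an integer point.

Apply the three constructions to the product system
$$x_1<1-x_1,\qquad x_{i+1}<x_i^2\quad(1\le i<m).$$
This system is solvable, and it implies $x_m<2^{-2^{m-1}}$. Every variable occurs a bounded number of times. So $N=O(m^2)$ in the planar constructions, and $N=O(m)$ in Theorem 3.

Suppose that integer weights of total $M$ allow $T$. For $k$-means, all coordinates are multiples of $\rho=10^{-5}/k$. A positive displacement is therefore at least $\rho/M$, and since $e<1$, the decoded value satisfies $x_m\ge\rho/M$. In Section 5.2, $x_m\ge x_m^+/2\ge1/(2M)$. In Section 5.3, $x_m\ge1/M$. Parts 1 and 2 follow.

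For part 3, each comparison of two linkages is decided by the sign of an integer polynomial in $w$ of degree at most $4$. Choose $w\in W^-(T)$ at which only the identically zero polynomials vanish. Every positive vector that gives the same signs also forces $T$. By [3], a nonempty subset of $\mathbb R^N$ defined by strict inequalities of degree at most $4$, with $L$-bit integer coefficients, contains a rational point of bit length $L\,2^{O(N)}$. Take such a point and clear its denominators. ∎

Part 3 has no analogue for weights that only allow the target. We use the recent theorem that no algorithm decides whether an integer polynomial has a rational zero (OpenAI [15]; see also Bhargava and Burungale [4]). The second statement below needs only the classical theorem for integer zeros [12].

**Theorem 5.** *Given a rational Euclidean metric and a dendrogram $T$, each of the following questions about average-linkage is undecidable.*

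1. *Do some integer weights allow $T$?*
2. *Do some integer weights force $T$, if one specified point may not be duplicated?*

*Proof.* Given an equation $F=0$, write each unknown as a difference of two positive unknowns. Move negative terms to the other side, add $1$ to both sides, and introduce a variable for each subformula. After homogenizing with a variable $e$, we have equations of the forms
$$x=e,\qquad x=y,\qquad x+y=z,\qquad xy=ze.$$
They have a positive rational solution if and only if $F$ has a rational zero. They have a positive integer solution with $e=1$ if and only if $F$ has an integer zero.

For part 1, write each equation as two non-strict inequalities. Give each product inequality four fresh variables, tied to its factors by linear equations, and apply Lemma 7. Rational solutions scale to integer ones.

For part 2, let $e$ be the specified point. For positive integers with $e=1$, the equation $xy=ze$ is equivalent to
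$$xy<(z+e)e\quad\text{and}\quad(2z-e)e<(2x)y.$$
Again introduce fresh variables for the factors. Replace each linear equation $L=0$ by $-e<L<e$, and apply Lemma 7. ∎

## 7 Heuristic Approaches

The hardness in Theorem 1 does not come from the difficulty of optimizing the $k$-means objective. Call $T$ *stable* for $w$ if every point is strictly closer to its own centroid than to any other. The Lloyd method then leaves $T$ unchanged, and the condition is easy to check.

**Corollary 1.** *It is $\exists\mathbb R$-complete to decide whether a clustering of planar points is stable for some weights.*

*Proof.* Stability is a system of polynomial conditions on the weights and centroids, so the problem is in $\exists\mathbb R$. In the construction of Section 4.2, stability makes all margins positive, so Lemma 3 applies. Conversely, the weights of Lemma 4 make $T$ stable. ∎

## 8 Conclusion

Whether an algorithm responds to weights and how it can be steered by them are different questions. A few heavy points reach every output of $k$-medoids. For $k$-means and average-linkage, reaching a prescribed output is as hard as solving polynomial inequalities, even in the plane. A sensitivity analysis that tries only weights of polynomial bit length can miss part of their range.

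These are worst-case results, and our constructions use many clusters. In the plane we obtain retracts, and we do not know whether homotopy equivalence can be achieved there. We also leave open the status of $k$-means on the line, Ward's method, min-sum and ratio-cut.
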